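\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\PO}{\mathcal P_{\Omega}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dl}{d_{\log}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Es}{\mathcal E^\star}

\title{Condition-Free KL Projection for Shared-Marginal Low-Rank Factors: Application to Matrix Scaling and Doubly Stochastic Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total cost of the Kullback--Leibler (KL) projection onto pairs of $n\times r$ and $m\times r$ factors with given row sums and equal column sums. Hu reduced this projection to a convex problem in $r-1$ variables and bounded the cost of one Newton step, but not the number of steps. We give a deterministic algorithm that returns exactly feasible factors in which every entry is within a factor $\exp(\pm\eps)$ of the true projection. With $N=n+m+r$, it uses $O(Nr^2(\log^2N+\log\log(1/\eps))+r^4\log N)$ real operations, counting $\exp$ and $\log$ at unit cost. The count does not depend on the numerical data, zero entries are allowed, and the last term disappears for uniform marginals. We also show that the projection is $2r$-Lipschitz in logarithmic coordinates, which is sharp. Matrix scaling is a special case: for dense doubly stochastic scaling we obtain entrywise relative accuracy in $\widetilde O(n^3\log\log(1/\eps))$ operations, where the best data-independent bound known to us gives marginal accuracy in $\widetilde O(n^5\log(1/\eps))$ rational operations. Finally, we remove the nonvanishing-mass and exact-projection assumptions from Hu's mirror-descent theorem and prove that the whole sequence of iterates converges.
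\end{abstract}

\section{Introduction}
Low-rank optimal transport and doubly stochastic (DS) clustering both represent a large matrix as $W=U\diag(g)^{-1}V^\top$, where $g$ is the common vector of column sums of two thin nonnegative factors~\cite{Forrow,Scetbon,Hu}. Given $a\in\R_{++}^n$ and $b\in\R_{++}^m$ with the same total, the factors range over
\begin{equation}
\begin{aligned}
\mathcal C(a,b)=\{(U,V)\ge0:\ &U\ones_r=a,\ V\ones_r=b,\\
&U^\top\ones_n=V^\top\ones_m\}.
\end{aligned}
\end{equation}
Each step of entropic mirror descent on this set solves
\begin{equation}
\label{eq:proj}
\min_{(U,V)\in\mathcal C(a,b)}\KL(U\|\bar U)+\KL(V\|\bar V)
\end{equation}
for some references $\bar U,\bar V$. For positive references, Hu~\cite[Thm.~1]{Hu} showed that \eqref{eq:proj} has a strictly convex dual in $r-1$ variables, and that a Newton step for this dual costs $O(Nr^2)$, where $N=n+m+r$.

That theorem leaves the cost of the projection itself undetermined. The dual Hessian can be arbitrarily close to singular, the minimizer can be arbitrarily far away, and the column sums agree only at the exact minimizer. A small marginal error also says little about small entries. For example, $\left(\begin{smallmatrix}1&t^2\\t^4&1\end{smallmatrix}\right)$ has marginal error $O(t^2)$, yet both off-diagonal entries of its DS scaling are close to $t^3$. Mirror descent updates entries multiplicatively, so such errors carry over to later iterates.

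We therefore ask for three properties together: exact feasibility after finitely many operations, relative accuracy in every entry, and an operation count that does not involve the values in $a,b,\bar U,\bar V$.

We obtain them by viewing $(U,V)$ as a flow in a network whose simple cycles have at most $2r$ arcs. As a result, a feasible Newton iteration converges quadratically once a logarithmic residual is below $1/(8r^2)$, whatever the data. The main work is to reach this region. We first construct a feasible point whose residual is bounded in terms of $N$ alone, by sweeping through the flow magnitudes from large to small and jumping over the empty ranges. Cycle canceling then reduces the residual geometrically.

This paper makes four contributions.
\begin{itemize}[leftmargin=1.25em]
\item \textbf{A condition-free bound for the whole projection.} Theorem~\ref{thm:main} achieves the three properties above. If $r\le\sqrt N$, or if the marginals are uniform, the entire computation costs as much as $O(\log^2N+\log\log(1/\eps))$ of the Newton steps in~\cite{Hu}. The references may contain zeros.
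\item \textbf{Sharp stability.} The same theorem shows that the projection is $2r$-Lipschitz in logarithmic coordinates and that $2r$ is the best constant.
\item \textbf{Entrywise matrix scaling.} Corollary~\ref{cor:scaling} computes the scaling limit of any nonnegative matrix with feasible marginals to entrywise relative accuracy, at a data-independent cost.
\item \textbf{Mirror descent without a mass condition.} Theorem~\ref{thm:descent} gives an explicit step-size bound, an $O(1/K)$ stationarity rate, and convergence of the iterates, using only finitely computed projections. Corollary~\ref{cor:kkt} covers limits on the boundary.
\end{itemize}

Short proofs follow their statements. The two theorems are sketched in the text and proved in full in Appendices~\ref{app:main} and~\ref{app:descent}.

\section{Related Work}
\subsection{Low-rank transport and shared-marginal projections}
Factors with a common marginal go back to factored couplings~\cite{Forrow}. Low-rank Sinkhorn restores feasibility with Dykstra's algorithm~\cite{Scetbon}, and the Riemannian method of~\cite{JM} uses cyclic Bregman projections. The closest work is~\cite{Hu}, from which we take the projection problem, the rank-sized Hessian, the clustering objective, and the line search.

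\subsection{Matrix scaling}
Most bounds for matrix scaling depend on the data. He's recent global bound for Sinkhorn's algorithm involves a scaling radius and a spectral gap, and he shows that the dependence on the radius is necessary~\cite{He}. Second-order methods depend on the range of the scaling factors or of the entries~\cite{CMTV,ALOW}. The almost-linear-time algorithm of~\cite{CKLPPS} assumes a bounded numerical range and gives additive accuracy. In that setting it is faster than ours.

Data-independent bounds began with Linial, Samorodnitsky, and Wigderson~\cite{LSW}. The best one we know is due to Dadush and Ramachandran~\cite[Thm.~6.3]{DR}. For a matrix with $r$ columns, $s$ nonzeros, and target mass one, it reaches marginal error $\eps$ in $O(r^3\log(r/\eps))$ iterations of cost $\widetilde O(s)$. These algorithms use rational operations and control bit lengths, whereas ours also uses $\exp$ and $\log$. Remark~\ref{rem:model} shows that rational operations alone cannot give our entrywise guarantee. Table~\ref{tab:compare} compares the bounds.

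\subsection{Network flows}
Our tools come from minimum-cost flow. Lemma~\ref{lem:cycle} is the usual proximity argument for separable convex problems (cf.~\cite{HS}), written in logarithmic coordinates. Proposition~\ref{prop:tighten} is the cancel-and-tighten method of Goldberg and Tarjan~\cite{GT}, extended to convex costs by Karzanov and McCormick~\cite{KM}. On its own, its iteration count depends on the initial residual.

Our initialization combines Orlin's capacity scaling with contraction~\cite{Orlin} and the contraction of minimum mean cycles used in max-balancing~\cite{SS,YTO}. Keeping one ordered list for each pair of columns is a device from transportation problems with few sinks (cf.~\cite{TN}). V\'egh~\cite{Vegh} extended Orlin's method to separable convex costs, given an oracle that solves the problem exactly on a prescribed set of arcs. For the entropy, such an oracle would already solve \eqref{eq:proj}.

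\subsection{Mirror descent near the boundary}
The analyses in~\cite{Scetbon,Hu,CGB} impose or assume a positive lower bound on $g$. We show that, for the objective of~\cite{Hu}, relative smoothness in the sense of~\cite{BBT} holds along feasible directions without one. A small mirror residual need not imply approximate stationarity near the boundary~\cite{CLS}, so convergence of the iterates needs a separate argument. Chen, Fan, and So~\cite{CFS}, extending work of Chen and So, prove it for subanalytic objectives whose smooth part is $C^1$ on the closed feasible set. We use their square-root parameterization. Our additions are inexact steps and an objective whose gradient can be discontinuous where a mass vanishes.

\begin{table*}[t]
\centering
\caption{Data-independent operation counts on dense inputs. Scaling instances have $n\ge r$ and target mass one; $\widetilde O$ hides logarithms of the dimensions.}
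\label{tab:compare}
\small
\begin{tabular}{lllll}
\toprule
Problem & Method & Guarantee & Count & Operations\\
\midrule
Projection \eqref{eq:proj} & Hu~\cite{Hu} & one Newton step & $O(Nr^2)$ & rational, $\exp$, $\log$\\
 & \textbf{Theorem~\ref{thm:main}} & feasible, entrywise & $\widetilde O(Nr^2\log\log\frac1\eps+r^4)$ & rational, $\exp$, $\log$\\
\midrule
$n\times r$ scaling & \cite{DR} & marginal error & $\widetilde O(nr^4\log\frac1\eps)$ & rational, rounding\\
 & \textbf{Corollary~\ref{cor:scaling}} & feasible, entrywise & $\widetilde O(nr^2\log\log\frac1\eps+r^4)$ & rational, $\exp$, $\log$\\
\midrule
$n\times n$ DS scaling & \cite{DR} & marginal error & $\widetilde O(n^5\log\frac1\eps)$ & rational, rounding\\
 & \textbf{Corollary~\ref{cor:scaling}} & feasible, entrywise & $\widetilde O(n^3\log\log\frac1\eps)$ & rational, $\exp$, $\log$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Proposed Method}
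Throughout, an \emph{operation} is an exact real addition, subtraction, multiplication, division, comparison, $\exp$, or $\log$. We write $\KL(x\|y)=\sum_e(x_e\log(x_e/y_e)-x_e+y_e)$.

\subsection{Shared-marginal factors as network flows}
Let $\bar U,\bar V\ge0$. Form a network with $N$ nodes: the rows $i$ of $U$, the rows $\ell$ of $V$, and the columns $j$. It has an arc $i\to j$ when $\bar U_{ij}>0$ and an arc $j\to\ell$ when $\bar V_{\ell j}>0$. The supplies are $d_i=a_i$, $d_\ell=-b_\ell$, and $d_j=0$. We call $a_i$ and $b_\ell$ the \emph{row masses}. Let $B$ be the incidence matrix, with $(B^\top\pi)_e=\pi_u-\pi_v$ for $e=(u,v)$.

Regard $x=(U,V)$ and $\bar x=(\bar U,\bar V)$ as vectors on the arcs, and put $c=-\log\bar x$. Then \eqref{eq:proj} minimizes $\KL(x\|\bar x)$ subject to $x\ge0$ and $Bx=d$. The instance is \emph{feasible} if such a flow exists. This always holds for positive references.

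For a feasible instance, let $x^\star=\Pi(\bar x)$ be the unique minimizer, and let $\Es$ be the set of arcs that are positive in some feasible flow. Since $t\log t$ has slope $-\infty$ at zero, the support of $x^\star$ is $\Es$. Lagrange's condition then gives a node potential $\pi^\star$ with
\begin{equation}
\label{eq:opt}
\log x^\star+c=B^\top\pi^\star\quad\text{on }\Es.
\end{equation}
Every arc joins a row to a column. Hence there are at most $Nr$ arcs, and every simple path or cycle, with orientations ignored, has at most $2r$ arcs.

\begin{lemma}[Cycle bound]
\label{lem:cycle}
Let $\varphi,s,\rho$ be vectors on a subset of the arcs. Suppose that $B\varphi=0$, that $s_e$ and $\varphi_e$ have the same sign for every $e$, and that $s-\rho\in\operatorname{range}B^\top$. Then $\|s\|_\infty\le2r\|\rho\|_\infty$.
\end{lemma}
\begin{proof}
Let $s_e\ne0$. Reverse the arcs on which $\varphi$ is negative. Then $|\varphi|$ is a circulation, so $e$ lies on a simple directed cycle in its support. The signed incidence vector $\chi$ of this cycle satisfies $B\chi=0$ and agrees in sign with $s$ on the cycle. Thus $|s_e|\le\langle\chi,s\rangle=\langle\chi,\rho\rangle\le2r\|\rho\|_\infty$.
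\end{proof}

\subsection{Certificates and their refinement}
For nonnegative vectors with the same support, let $\dl(x,y)$ be the maximum of $|\log(x_e/y_e)|$ over that support. A \emph{$\Lambda$-certificate} is a feasible flow $x$ with support $\Es$, together with a potential $\pi$, whose residual
\begin{equation}
\rho=\log x+c-B^\top\pi\quad\text{on }\Es
\end{equation}
satisfies $\|\rho\|_\infty\le\Lambda$. By \eqref{eq:opt}, Lemma~\ref{lem:cycle} applies with $\varphi=x-x^\star$ and $s=\log x-\log x^\star$, and gives
\begin{equation}
\label{eq:forward}
\dl(x,x^\star)\le2r\Lambda.
\end{equation}
In the next two propositions the network is restricted to $\Es$.

\begin{proposition}[Feasible Newton step]
\label{prop:newton}
A $\Lambda$-certificate with $\Lambda\le1/(4r)$ can be turned into a $4r^2\Lambda^2$-certificate in $O(Nr^2)$ operations.
\end{proposition}
\begin{proof}
Solve the consistent system $B\diag(x)B^\top\delta=B(x\odot\rho)$, and set
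\[
s=B^\top\delta-\rho,\qquad x^+=x\odot(\ones+s),\qquad\pi^+=\pi+\delta.
\]
Since $B(x\odot s)=0$, we have $Bx^+=d$, and Lemma~\ref{lem:cycle} gives $\|s\|_\infty\le2r\Lambda\le1/2$. Thus $x^+>0$. The new residual is $\log(\ones+s)-s$, and $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$.

The part of the system indexed by rows is diagonal. Eliminating it leaves the $r\times r$ matrix
\[
2\diag(g)-U^\top\diag(a)^{-1}U-V^\top\diag(b)^{-1}V,
\]
where $g=U^\top\ones_n$. This is the Hessian of~\cite{Hu}, evaluated at the current feasible pair. Forming it and solving take $O(Nr^2)$ operations.
\end{proof}

The next proof uses the cancel step of~\cite{GT}. In a digraph with $N$ nodes and $M$ arcs of positive real capacity, it finds in $O((M+N)\log N)$ operations a circulation that respects the capacities and whose unsaturated arcs form an acyclic graph.

\begin{proposition}[Cancel-and-tighten step]
\label{prop:tighten}
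Any $\Lambda$-certificate can be turned into a $(1-\frac1{4r+2})\Lambda$-certificate in $O(Nr\log N)$ operations.
\end{proposition}
\begin{proof}
For each $e$ with $|\rho_e|>\Lambda/2$, create an auxiliary arc, parallel to $e$ if $\rho_e<0$ and opposite to $e$ if $\rho_e>0$. Its capacity is the size of the change in $x_e$ that moves $\rho_e$ to the nearer of $\pm\Lambda/2$. Apply the cancel step and add the circulation to $x$. The flow stays feasible and positive, no $|\rho_e|$ increases, and the arcs that still have $|\rho_e|>\Lambda/2$ are the unsaturated ones.

Let $h_v\in[0,2r]$ be the number of arcs on a longest unsaturated auxiliary path ending at $v$. Replace $\pi$ by $\pi+th$, where $t=\Lambda/(4r+2)$. On an unsaturated arc the residual moves toward zero by at least $t$ and by at most $2rt<\Lambda/2$. On any other arc its new absolute value is at most $\Lambda/2+2rt=\Lambda-t$.
\end{proof}

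\subsection{Condition-free rank-space KL projection}
\begin{theorem}[Condition-free shared-marginal KL projection]
\label{thm:main}
Let $a,b$ be positive with the same total, let $\bar x=(\bar U,\bar V)\ge0$, and let $0<\eps\le1/4$.

\textbf{(i) Total cost.} Algorithm~\ref{alg:main} either reports correctly that the instance is infeasible, or returns $x\in\mathcal C(a,b)$ with
\begin{equation}
\label{eq:entrywise}
\exp(-\eps)\,x^\star\le x\le\exp(\eps)\,x^\star
\end{equation}
in every entry. It takes $\lceil\log_2\log_2(1/\eps)\rceil$ Newton steps and
\begin{equation}
\label{eq:cost}
O\!\left(Nr^2\Big(\log^2N+\log\log\frac1\eps\Big)+r^4\log N\right)
\end{equation}
operations in total, with an absolute implied constant.

\textbf{(ii) Uniform marginals.} If all row masses are equal, the term $r^4\log N$ can be omitted.

\textbf{(iii) Sharp stability.} If the instance is feasible and $\bar x'$ has the same support as $\bar x$, then
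\begin{equation}
\dl(\Pi(\bar x),\Pi(\bar x'))\le2r\,\dl(\bar x,\bar x').
\end{equation}
For each $r\ge2$, no smaller constant is valid for all instances, even with positive references.
\end{theorem}

\begin{algorithm}[t]
\caption{Condition-free shared-marginal projection}
\label{alg:main}
\begin{algorithmic}[1]
\Require Marginals $a,b$, references $\bar U,\bar V\ge0$, accuracy $\eps$.
\State Run the sweep of Appendix~\ref{app:main}. It reports infeasibility or returns a certificate with $\Lambda=O(N\log^2N)$.
\State Apply Proposition~\ref{prop:tighten} until $\Lambda\le1/(8r^2)$.
\State Apply Proposition~\ref{prop:newton} $\lceil\log_2\log_2(1/\eps)\rceil$ times.
\State Return $x=(U,V)$ and $\pi$.
\end{algorithmic}
\end{algorithm}

\emph{Proof sketch.}
On flows of magnitude about $\Delta$, the KL objective behaves like the linear cost $c_e+\log\Delta$. The sweep runs capacity scaling for this cost and contracts an arc once its flow is known up to a constant factor. Lowering $\Delta$ lowers all costs at once and can create negative cycles. The sweep therefore keeps the costs fixed while any uncontracted flow is present, and updates them only when it jumps over an empty range of magnitudes. A jump ends at the next supply or at the first cycle of zero cost. There are $O(N\log N)$ phases, so the delayed updates add only $O(N\log^2N)$ to the residual. Proposition~\ref{prop:tighten} brings this down to $1/(8r^2)$ in $O(r\log N)$ steps. Appendix~\ref{app:main} supplies the details.

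For positive references we also recover the dual minimizer of~\cite{Hu}. It equals $z_j^\star=\log(U^\star_{1j}/\bar U_{1j})-\log(U^\star_{1r}/\bar U_{1r})$, so \eqref{eq:entrywise} determines each coordinate to within $2\eps$.

\begin{corollary}[Entrywise matrix scaling]
\label{cor:scaling}
Let $\bar U\in\R_+^{n\times r}$ with $n\ge r$. Suppose that some nonnegative matrix vanishing wherever $\bar U$ does has row sums $a$ and column sums $b$. Let $U^\star$ be the KL projection of $\bar U$ onto these marginals. In
\[
O\big(nr^2(\log^2n+\log\log(1/\eps))+r^4\log n\big)
\]
operations one can compute a matrix $U$ with exactly these marginals and $\dl(U,U^\star)\le\eps$, together with a positive diagonal scaling of $\bar U$ whose marginals have relative error $O(\eps)$. For DS scaling the count is $O(n^3(\log^2n+\log\log(1/\eps)))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=r$ and $\bar V=I_r$, which forces $V=\diag(b)$. The final residual is at most $\eps$, so the scaling $y=\bar x\odot\exp(B^\top\pi)$ is within a factor $\exp(\pm\eps)$ of $x$ on $\Es$. The remaining arcs form an acyclic graph on the components of $\Es$ (Appendix~\ref{app:main}, Step~4). Shifting $\pi$ on these components in topological order makes $y$ as small as desired on those arcs.
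\end{proof}

\begin{remark}[Model of computation]
\label{rem:model}
Take $n=m=1$, $a=b=1$, $\bar U=(t,1)$, and $\bar V=(1,1)$. Then $U^\star_{11}=\sqrt t/(1+\sqrt t)$. A bounded number of rational operations and comparisons outputs one fixed rational function for all small $t>0$, and no rational function stays within a constant factor of $\sqrt t$. Thus \eqref{eq:entrywise} at a data-independent cost requires some further operation.
\end{remark}

\subsection{Feasible mirror descent without a mass condition}
Now let $m=n$ and $\mathcal C=\mathcal C(\ones_n,\ones_n)$. The clustering objective of~\cite{Hu} is
\begin{equation}
\label{eq:Phi}
\Phi(x)=\frac12\|\PO(W-A)\|_F^2+\frac\mu2\operatorname{tr}(V^\top L_aV).
\end{equation}
Here $W=U\diag(g)^{-1}V^\top$ with $g=\frac12(U+V)^\top\ones_n$, the operator $\PO$ keeps the observed entries, $A\ge0$, $\mu\ge0$, and $0\preceq L_a\preceq I$. Put $G=\nabla\Phi$ and
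\[
\kappa=\max\{1,\max_{i,\ell}A_{i\ell}\},\qquad L=1+\kappa+\mu.
\]
Fix $\bar\eta>0$ and $\sigma,\tau\in(0,1)$. At iteration $k$, try $\eta=\bar\eta,\tau\bar\eta,\dots$ in turn. Let $x^+$ be the flow of any $(\sigma\eta2^{-k}/\sqrt n)$-certificate for the reference $x_k\odot\exp(-\eta G(x_k))$. Accept $(x_{k+1},\eta_k)=(x^+,\eta)$ as soon as
\begin{equation}
\label{eq:accept}
\begin{aligned}
\Phi(x^+)\le{}&\Phi(x_k)+\langle G(x_k),x^+-x_k\rangle\\
&+\frac{1-\sigma}\eta\KL(x^+\|x_k).
\end{aligned}
\end{equation}
The exact projection is one admissible $x^+$, so this scheme includes the algorithm of~\cite{Hu}. We use the same stationarity measure,
\[
R_k=\big(\KL(x_{k+1}\|x_k)+\KL(x_k\|x_{k+1})\big)/\eta_k^2.
\]

\begin{theorem}[Descent and convergence of the iterates]
\label{thm:descent}
For every positive $x_0\in\mathcal C$, all iterates are positive and lie in $\mathcal C$, and the following hold.

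\textbf{(i) Explicit step size.} For all $k$,
\[
\eta_k\ge\eta_{\min}:=\min\{\bar\eta,\tau(1-\sigma)/L\}.
\]

\textbf{(ii) Stationarity rate.} For all $K\ge1$,
\[
\min_{k<K}R_k\le\frac{2\Phi(x_0)+4\bar\eta}{\sigma\eta_{\min}K}.
\]
With exact projections the numerator can be replaced by $\Phi(x_0)-\inf_k\Phi(x_k)$.

\textbf{(iii) Finite length.} We have $\sum_k\|x_{k+1}-x_k\|_1<\infty$. Hence $x_k$ converges to some $x_\infty\in\mathcal C$.
\end{theorem}

\emph{Proof sketch.}
Along a feasible direction, the first two derivatives of $W$ are controlled by variances under the normalized columns of $U$ and $V$. The entropy Hessian bounds these variances with no factor $1/g_j$, which gives (i) and (ii). Lemma~\ref{lem:cycle} bounds the ratios between consecutive iterates. A \L ojasiewicz inequality in the variables $\sqrt x$ then gives (iii). See Appendix~\ref{app:descent}.

\begin{corollary}[KKT stationarity of the limit]
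\label{cor:kkt}
Delete the columns of $x_\infty$ that have mass zero, if there are any. The remaining factors, which may have zero entries, form a KKT point of \eqref{eq:Phi} on the shared-marginal polytope with that number of columns.
\end{corollary}

\begin{remark}[Scope of novelty]
Newton's method, cancel-and-tighten, capacity scaling, and the \L ojasiewicz argument are established techniques. What we claim as new is the sweep that yields a data-independent certificate, the resulting bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:scaling}, and the removal of the assumptions in Theorem~\ref{thm:descent}.
\end{remark}

\subsection{Complexity}
The three stages of Algorithm~\ref{alg:main} cost $O(Nr^2\log^2N+r^4\log N)$, $O(Nr^2\log^2N)$, and $O(Nr^2\log\log(1/\eps))$. No $n\times m$ matrix is formed.

Inside mirror descent the sweep can be skipped, because $(x_k,0)$ is already an $\eta\|G(x_k)\|_\infty$-certificate and $\|G\|_\infty\le\frac32\kappa+\mu\sqrt n$ (Appendix~\ref{app:descent}). For a fixed instance, a trial at iteration $k$ then needs a bounded number of cancel-and-tighten steps and $O(\log(k+2))$ Newton steps, however close $x_k$ is to the boundary.

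\section{Discussion}
The results have three limits. First, \eqref{eq:cost} counts exact real operations. We prove no bound on bit complexity, so Corollary~\ref{cor:scaling} does not replace the guarantee of~\cite{DR} in their model. Second, the bounds concern the worst case, and we report no experiments. On well-conditioned inputs, the dual Newton method of~\cite{Hu} is simpler and may be faster. Third, when a mass tends to zero, Corollary~\ref{cor:kkt} does not exclude that reopening the empty column with a different profile would lower the objective.

The term $r^4\log N$ comes entirely from recomputing minimum mean cycles. We do not know whether it can be removed for general marginals.

\section{Conclusion}
The shared-marginal KL projection can be computed with exact feasibility and entrywise relative accuracy at a cost that depends only on the dimensions and, doubly logarithmically, on the accuracy. For $r\le\sqrt N$ or uniform marginals, this cost is within logarithmic factors of a single rank-space Newton step. The same bound applies to matrix scaling. In DS clustering, mirror descent with these finitely computed projections converges without any assumption on the latent masses.

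\appendices
\section{Proof of the condition-free projection theorem}
\label{app:main}
Besides the algorithms of Dijkstra and Bellman--Ford, we use two published results on digraphs with $r$ nodes and real arc lengths. A minimum mean cycle can be found in $O(r^3)$ operations~\cite{Karp}. If the digraph is strongly connected, a \emph{minimum-balancing} potential can be found in $O(r^3)$ operations~\cite{YTO}. Under such a potential, the shortest arc entering and the shortest arc leaving any proper nonempty node set have equal reduced lengths.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the sweep.}
Put $T=16N^3$. The sweep maintains an arc vector $f\ge0$, a potential $\pi$, a \emph{scale} $\Delta>0$, a \emph{level} $\lambda$, and a forest $F$ of \emph{locked} arcs. The components of $F$, including isolated nodes, are \emph{blocks}. An arc is \emph{external} if it joins two blocks and \emph{internal} otherwise. For a node set $S$, let
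\[
d(S)=\sum_{v\in S}d_v,\qquad\ex(S)=\sum_{v\in S}(d-Bf)_v.
\]
With $K$ ranging over the blocks, let
\[
D=\max_K|d(K)|,\qquad P=\sum_K\max\{\ex(K),0\}.
\]
The excesses sum to zero, so $|\ex(S)|\le P$ for every union $S$ of blocks. The \emph{slack} of an external arc is
\[
w_e=c_e+\lambda-(B^\top\pi)_e.
\]
The \emph{residual graph} has the blocks as nodes. It contains each external arc, with length $w_e$, and also its reverse, with length $-w_e$, if $f_e>0$. A block is a \emph{source} if its excess exceeds $\Delta/2$ and a \emph{target} if its excess is below $-\Delta/2$. The potential is changed only by adding a constant on each block, and $f$ is changed only on external arcs.

Start with $F=\emptyset$, $f=0$, $\Delta=D$, and $\lambda=\log(T\Delta)$. Choose $\pi$ with $w\ge0$; one may take $\pi=0$ on the columns, because the arcs at a row all leave it or all enter it. Then repeat the following \emph{phase}.

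\emph{Lock.} While some external arc has $f_e\ge T\Delta$, add it to $F$. Whenever an arc becomes internal, record the current scale and level as $\Delta_e$ and $\lambda_e$, and freeze $w_e$.

\emph{Augment.} While the residual graph has a path from a source $K$ to a target $K'$, compute the distances $\delta$ from $K$, subtract $\min\{\delta,\delta(K')\}$ from $\pi$, and send $\Delta$ units along a shortest simple path from $K$ to $K'$. When no such path remains, report infeasibility unless
\begin{equation}
\label{eq:test}
P\le\sum_K\min\{|d(K)|,\Delta/2\}.
\end{equation}

\emph{Rescale.} If some external arc carries flow, or if $TD>\Delta$, halve $\Delta$. Otherwise make a \emph{jump}. Let $\lambda_c$ be $\lambda$ minus the minimum mean length of a cycle in the residual graph, with $\lambda_c=-\infty$ if there is no cycle.
\begin{enumerate}[label=(\alph*)]
\item If $D=0$ and $\lambda_c=-\infty$, stop.
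\item If $D>0$ and $\lambda_c\le\log(TD)$, set $\lambda=\log(TD)$ and $\Delta=D$.
\item Otherwise $\exp(\lambda_c)>TD$. Set $\lambda=\lambda_c$, replace $\Delta$ by $\min\{\Delta,\exp(\lambda_c)\}/T$, and then send $T\Delta$ units around a simple minimum mean cycle.
\end{enumerate}
In (b) and (c) the new level is at least $\lambda_c$, so no cycle has negative length. We shift $\pi$ on the blocks to make all slacks nonnegative again.

\textbf{Step 2: invariants.}
The scale drops by a factor of at least two from each phase to the next. We claim that at the start of phase $t$,
\begin{enumerate}[label=(I\arabic*),leftmargin=2.6em]
\item $w_e\ge0$, $w_ef_e=0$, and $f_e\in\Delta\mathbb Z_+$ on external arcs;
\item $P\le\sum_K\min\{|d(K)|,\Delta\}\le N\Delta$;
\item $f_e\le3T\Delta$ on external arcs;
\item $0\le\lambda-\log(T\Delta)\le t\log T$.
\end{enumerate}
All four hold initially.

Locking and halving preserve (I1). In an augmentation, the triangle inequality keeps all residual lengths nonnegative, and the lengths on the chosen path become zero. In case (c), the cycle has total slack zero, so each of its arcs has slack zero. Thus (I1) holds throughout each phase as well.

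After a halving, (I2) is \eqref{eq:test}. After a jump, $\ex(K)=d(K)$ for every block and the new scale is at least $D$, which again gives (I2).

Locking does not increase $P$. Within a phase, no block becomes a new source during the augmentations, and a source of excess $p>\Delta/2$ is used fewer than $p/\Delta+1/2<2p/\Delta$ times. So the number of augmentations in a phase is at most
\begin{equation}
\label{eq:aug}
2\sum_K\min\{|d(K)|/\Delta,1\}\le2N,
\end{equation}
where the sum is over the blocks at the start of the phase. External flows are therefore at most $(T+2N)\Delta$ before rescaling. Since $2(T+2N)\le3T$, (I3) follows after a halving, and it is immediate after a jump.

For (I4), a halving adds $\log2$ to $\lambda-\log(T\Delta)$, and case (b) resets it to zero. Case (c) changes it to $\max\{\lambda_c-\log\Delta,0\}$, with the old $\Delta$. As $\lambda_c\le\lambda$, the increase is at most $\log T$.

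Next, a feasible instance always passes the test \eqref{eq:test}. Let $S$ be the union of the blocks reachable from sources when the augmentations end. No arc leaves $S$ and no arc entering $S$ carries flow, so $\ex(S)=d(S)$. Feasibility gives $d(S)\le0$. Hence $P$ is at most the sum of the deficits of the blocks in $S$ and the positive excesses of the blocks outside $S$. There is no target in $S$ and no source outside it, so each nonzero term has the form $|\ex(K)|\le\Delta/2$. By (I1), $\ex(K)-d(K)\in\Delta\mathbb Z$, so such a term is also at most $|d(K)|$. This proves \eqref{eq:test}.

\textbf{Step 3: counting phases and augmentations.}
There are at most $N^2$ arcs. By (I2) and (I3), every phase starts with
\begin{equation}
\label{eq:D}
D\le N\Delta+3TN^2\Delta\le4TN^2\Delta.
\end{equation}
Consider a run of consecutive phases that lock no arc, so that $D$ is constant. By \eqref{eq:D}, only $O(\log N)$ of them start with $\Delta\le2ND$. In the earlier ones, $P\le ND<\Delta/2$, so there is no augmentation. If an external arc carries flow during these phases, it reaches the locking threshold within $\lceil\log_2T\rceil$ halvings. If none does, there are two cases. When $TD>\Delta$, at most $\lceil\log_2T\rceil$ halvings give $\Delta\le D$. Otherwise a jump occurs, and it stops the sweep, sets $\Delta=D$, or forces a lock in the next phase. Each run thus has $O(\log N)$ phases. At most $N-1$ arcs are locked, so the sweep ends after $O(N\log N)$ phases.

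Fewer than $2N$ distinct blocks ever occur. Fix one, $K$, and sum its contribution to \eqref{eq:aug} over the phases. Those with $\Delta\ge|d(K)|$ contribute a geometric series with sum $O(1)$. By \eqref{eq:D}, $K$ is present at the start of only $O(\log N)$ other phases. So there are $O(N\log N)$ augmentations in all.

\textbf{Step 4: the certificate.}
Suppose the sweep stops in case (a). Define $x_e=0$ on external arcs and
\[
x_e=f_e+\Delta_e\exp(-w_e)
\]
on internal arcs outside $F$. Every block has $d(K)=0$, so there are unique values on $F$ for which $Bx=d$. They are found by removing leaves one at a time.

We show that these values are close to $f$. Let $e\in F$, and let $f^0$ be the vector $f$ at the start of the phase that locks $e$. Then $f^0_e=f_e\in[T\Delta_e,3T\Delta_e]$. Let $S$ be the component of $F-e$ that contains the tail of $e$. It is a union of blocks from the start of that phase. Summing $B(x-f^0)=d-Bf^0$ over $S$ and using (I2) gives
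\[
|x_e-f_e|\le N\Delta_e+\sum_{e'}|x_{e'}-f^0_{e'}|,
\]
where $e'$ ranges over the other arcs with exactly one end in $S$. These arcs are outside $F$ and were external at the start of that phase.

A phase with scale $\Delta$ changes $f_{e'}$ by at most $2N\Delta$ in augmentations and by at most $\Delta$ in a jump. The scales decrease geometrically from $\Delta_e$, and the definition of $x_{e'}$ adds at most $\Delta_e$. Hence $|x_{e'}-f^0_{e'}|\le(4N+3)\Delta_e$, and
\[
|x_e-f_e|\le\big(N+N^2(4N+3)\big)\Delta_e\le T\Delta_e/2.
\]

Recall that $w_e=0$ whenever $f_e>0$. Together with (I3), this shows that every internal arc, in $F$ or not, satisfies
\[
x_e=\theta_e\Delta_e\exp(-w_e),\qquad1\le\theta_e\le4T.
\]
In particular, $x$ is a feasible flow. An infeasible instance therefore cannot reach case (a), and must fail \eqref{eq:test} at some point.

Any feasible flow induces a circulation on the final graph of blocks. That graph is acyclic, so the flow vanishes on the external arcs. Thus $\Es$ is the set of internal arcs, which is the support of $x$. Finally, $(B^\top\pi)_e$ does not change after $e$ becomes internal, so
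\[
\rho_e=\log x_e+w_e-\lambda_e=\log\frac{\theta_e}T-\big(\lambda_e-\log(T\Delta_e)\big).
\]
By (I4) and Step~3, $(x,\pi)$ is an $O(N\log^2N)$-certificate.

\textbf{Step 5: locking and augmenting in rank space.}
Call a row \emph{free} while it is a block by itself. Every other block contains a column, so there are at most $r$ of these \emph{column blocks}. When an arc at a free row is locked, \emph{attach} the row to the column at the other end. Their potential difference is determined by $w_e=0$ and never changes. We store these differences and the column potentials. A potential for a free row that satisfies (I1) is recovered when needed, in $O(r)$ operations, by making the smallest slack at that row zero.

A \emph{link} from column $j$ to column $k$ is one of two things. It is a residual arc whose ends are, or are attached to, $j$ and $k$, or it is a residual path of two arcs from $j$ to $k$ through a free row. Its length has the form
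\[
\text{key}+\iota\lambda-\pi_j+\pi_k,
\]
with a constant key. Here $\iota=1$ for a forward arc, $\iota=-1$ for a reversed arc, and $\iota=0$ for a path of two arcs. Keep the links in one balanced search tree for each $(j,k,\iota)$, with a pointer to the minimum, and ignore pairs $j,k$ in the same block. The shortest links between all pairs of column blocks can then be read in $O(r^2)$ operations.

Changing one $f_e$ or attaching one row creates $O(r)$ links, and each link created is deleted at most once. Paths and cycles have at most $2r$ arcs, so Step~3 gives $O(Nr\log N)$ flow changes. The trees therefore cost $O(Nr^2\log^2N)$ in total.

For each column, also list the free sources with a residual arc to it and the free targets with a residual arc from it. A free row changes status only when it is attached, when it is an endpoint of an augmentation, or when $\Delta/2$ falls below the absolute value of its excess. A heap detects the last event, which occurs at most once between consecutive augmentations with that endpoint. This gives $O(N\log N)$ status changes, each of cost $O(r+\log N)$. A flow change alters $O(1)$ list entries.

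A search over the column blocks now finds a connected source and target, or shows that there is none, in $O(r^2)$ operations. Dijkstra's algorithm on the column blocks and these two endpoints gives the potential update and a shortest walk in $O(r^2)$ operations. If the walk visits a free row twice, the loop has length zero and is removed.

The remaining work is smaller. A heap of the positive external flows finds the arcs to lock. Newly internal arcs are found by scanning $O(r)$ arcs when a row is attached, and all arcs at each of the fewer than $r$ mergers of column blocks. The quantity $P$ is updated incrementally. A search tree of the free row masses with subtree sums gives $D$ and the right side of \eqref{eq:test} in $O(r+\log N)$ operations per phase. Apart from the jumps, the sweep costs $O(Nr^2\log^2N)$.

\textbf{Step 6: the cost of the jumps.}
At a jump no external arc carries flow. Only forward links exist, and free rows lie on no cycle. A \emph{full computation} of $\lambda_c$, a minimum mean cycle, and the required potentials thus costs $O(r^3)$. We show that $O(r\log N)$ full computations suffice.

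The mergers of column blocks divide the sweep into at most $r$ \emph{epochs}. A jump of type (c) is the last jump of its epoch. Within an epoch the forward links only accumulate, so $\lambda_c$ does not decrease from one jump to the next.

Sort the row masses as $\beta_1\ge\dots\ge\beta_{n+m}$. By (I2), a row attached at scale $\Delta'$ has mass at least $(T-N)\Delta'$. At a jump, every attached row therefore has mass greater than $\Delta$, while every free row has mass at most $D<\Delta$. So if $p$ rows are attached, they are the $p$ heaviest, and $\beta_{p+1}\le D<\beta_p$ whenever these indices exist. After a jump of type (b), no jump occurs until $D$ changes, which requires a lock. Hence $p$ strictly increases between the jumps of an epoch.

Let $h$ be the number of indices $q$ with $\log(T\beta_q)\ge\lambda_c$. It does not increase within an epoch. If $p<h$, then $\lambda_c\le\log(T\beta_{p+1})\le\log(TD)$, and the jump has type (b). If $p>h$, then $\exp(\lambda_c)>T\beta_p>TD$, and it has type (c). Thus at most two jumps of an epoch have $p\ge h$.

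Make a full computation at the first jump of each epoch. After any full computation that finds $p<h$, set $q=\lceil(p+h)/2\rceil$. Store an auxiliary shift of the column potentials under which all forward links are nonnegative at level $\log(T\beta_q)$.

A newly attached row adds forward links that all leave, or all enter, one block $K$. Suppose they leave $K$; the other case is symmetric. Only links leaving $K$ can be negative, so one run of Dijkstra's algorithm from $K$ either finds a negative cycle through $K$ or gives the distances $\delta$. In the first case, $h<q$ from now on. In the second, subtracting $\min\{\delta,0\}$ repairs the auxiliary potential. These repairs cost $O(Nr^2)$ over the whole sweep.

While $p<q$ and the repairs succeed, each jump has type (b) and can use the auxiliary potential, because $\beta_q\le D$. Another full computation is needed only when $p\ge q$ or $h<q$. In both cases $h-p$ has fallen to at most half its value at the previous full computation. So each epoch needs $O(\log N)$ full computations, and the jumps cost $O(Nr^2+r^4\log N)$.

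\textbf{Step 7: uniform marginals.}
Suppose all row masses equal $\beta$. Then $D\in\beta\mathbb Z$ and $\Delta\le\beta$, so the first jump has $D=0$. From then on there are no free rows and no augmentations, and each phase only locks a cycle and jumps again.

At the first jump, minimum-balance each strongly connected component of the link graph, in $O(r^3)$ operations in total. Every link $u\to v$ within a component then lies on a cycle on which it is a longest link. Otherwise the set reachable from $v$ within the component, by links of no greater length, would violate the balance condition. Shift the components in topological order so that the links between them are longer than all links within them.

At this and each later jump, take a shortest link that still joins two blocks of one component. After contraction, its cycle becomes a closed walk of links of that same length, so it contains a minimum mean cycle. This cycle is found in $O(r^2)$ operations. At level $\lambda_c$ all slacks are nonnegative with no further shift. If no such link remains, the graph is acyclic and the sweep stops. All jumps together now cost $O(r^3)$.

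\textbf{Step 8: parts (i) and (ii).}
Starting from the certificate of Step~4, $O(r\log N)$ applications of Proposition~\ref{prop:tighten} give $4r^2\Lambda\le1/2$, at a cost of $O(Nr^2\log^2N)$. Each application of Proposition~\ref{prop:newton} squares $4r^2\Lambda$. After $k$ of them, \eqref{eq:forward} gives $\dl(x,x^\star)\le2^{-2^k}$. Adding the costs from Steps~5--7 proves (i) and (ii).

\textbf{Step 9: part (iii).}
The set $\Es$ is the same for $\bar x$ and $\bar x'$. By \eqref{eq:opt}, $\Pi(\bar x')$ and its potential form a $\dl(\bar x,\bar x')$-certificate for $\bar x$. The bound follows from \eqref{eq:forward}.

For sharpness, let $n=m=r\ge2$. Let $U$ be supported on the positions $(i,i)$ and $(i,i+1)$, with indices modulo $r$. Give one of these $2r$ entries the value $t>0$ and the others the value one. Put $V=\diag(U^\top\ones_n)$ and $x=(U,V)$, and let $a,b$ be the row sums. The feasible flows on this support have the form $x+\theta\chi$, where $\chi$ is the signed incidence vector of the only cycle. The projection of $x\odot\exp(s\chi)$ is determined by
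\[
\sum_e\chi_e\log(1+\theta\chi_e/x_e)=2rs.
\]
At $s=0$, the logarithm of the special entry therefore changes at a rate of absolute value $2r/(1+(2r-1)t)$. This tends to $2r$ as $t\to0$.

To obtain positive examples, fix small $t$ and $s$, and replace the zeros of both references by $\delta>0$. As $\delta\to0$, the projections converge to those above, by joint lower semicontinuity of $\KL$ and uniqueness of the minimizer.
\end{proof}

\section{Proofs of the descent theorem and KKT corollary}
\label{app:descent}
We use the following form of the Kurdyka--\L ojasiewicz inequality~\cite{Kurdyka,BDLS}. Let $\phi$ be a smooth semialgebraic function on a bounded smooth semialgebraic submanifold of Euclidean space, not necessarily closed. Then there are $C,\delta>0$ and $\theta\in[1/2,1)$ such that
\begin{equation}
\label{eq:loj}
\phi^\theta\le C\|\operatorname{grad}\phi\|_2\quad\text{wherever }0<\phi<\delta,
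\end{equation}
where the gradient is taken along the submanifold.

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
For a positive reference, $\Es$ contains every entry, since the flow with all entries $1/r$ is feasible. Positivity and feasibility of the iterates follow by induction.

\textbf{Step 1: bounds independent of the masses.}
Let $x\in\mathcal C$ be positive. Then $W$ is doubly stochastic, so the entries of $E=\PO(W-A)$ are at most $\kappa$ in absolute value. The columns of $p=U\diag(g)^{-1}$ and $q=V\diag(g)^{-1}$ are probability vectors, and
\begin{align*}
\partial\Phi/\partial U_{ij}&=(Eq)_{ij}-\tfrac12(p^\top Eq)_{jj},\\
\partial\Phi/\partial V_{\ell j}&=(E^\top p)_{\ell j}-\tfrac12(p^\top Eq)_{jj}+\mu(L_aV)_{\ell j}.
\end{align*}
Hence $\|G\|_\infty\le\frac32\kappa+\mu\sqrt n$.

Move along a line with direction $\dot x$, where $B\dot x=0$, and put $Q=\sum_e\dot x_e^2/x_e$. Let $\xi_{ij}=\dot U_{ij}/U_{ij}$, $\zeta_{\ell j}=\dot V_{\ell j}/V_{\ell j}$, $\gamma_j=\dot g_j/g_j$, and $\nu_{i\ell j}=g_jp_{ij}q_{\ell j}$. Differentiation gives
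\begin{align*}
\dot W_{i\ell}&=\sum_j\nu_{i\ell j}(\xi_{ij}+\zeta_{\ell j}-\gamma_j),\\
\ddot W_{i\ell}&=2\sum_j\nu_{i\ell j}(\xi_{ij}-\gamma_j)(\zeta_{\ell j}-\gamma_j).
\end{align*}
For fixed $j$, the variables $\xi_{ij}$ and $\zeta_{\ell j}$ are independent under the weights $p_{ij}q_{\ell j}$. Both have mean $\gamma_j$, because the direction is feasible. Since $\sum_j\nu_{i\ell j}=W_{i\ell}\le1$, the Cauchy--Schwarz inequality gives
\[
\|\dot W\|_F^2\le\sum_{i,\ell,j}\nu_{i\ell j}(\xi_{ij}+\zeta_{\ell j}-\gamma_j)^2=Q-\sum_jg_j\gamma_j^2.
\]
Similarly, $2|st|\le s^2+t^2$ gives
\[
\sum_{i,\ell}|\ddot W_{i\ell}|\le Q-2\sum_jg_j\gamma_j^2.
\]
Also $\|\dot V\|_F^2\le Q$, since all entries of $V$ are at most one. Therefore
\[
\ddot\Phi=\|\PO\dot W\|_F^2+\langle E,\ddot W\rangle+\mu\operatorname{tr}(\dot V^\top L_a\dot V)\le LQ.
\]
The second derivative of $\sum_ex_e\log x_e$ along the line is $Q$. Integrating twice gives, for positive $x,y\in\mathcal C$,
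\[
\Phi(y)\le\Phi(x)+\langle G(x),y-x\rangle+L\,\KL(y\|x).
\]
So \eqref{eq:accept} holds whenever $\eta\le(1-\sigma)/L$, which proves (i).

\textbf{Step 2: descent.}
Put $t_k=\log x_{k+1}-\log x_k$. The accepted certificate gives
\begin{equation}
\label{eq:step}
t_k=-\eta_kG(x_k)+B^\top\pi_k+\rho_k,
\end{equation}
with $\|\rho_k\|_\infty\le\sigma\eta_k2^{-k}/\sqrt n$. We have $\langle t_k,x_{k+1}-x_k\rangle=\eta_k^2R_k$. Both iterates have total mass $2n$, so Pinsker's inequality gives
\begin{equation}
\label{eq:pinsker}
\|x_{k+1}-x_k\|_1\le\eta_k\sqrt{2nR_k}.
\end{equation}
Take the inner product of \eqref{eq:step} with $x_{k+1}-x_k$ and substitute into \eqref{eq:accept}:
\begin{align*}
\Phi(x_k)-\Phi(x_{k+1})&\ge\sigma\eta_kR_k-\|\rho_k\|_\infty\sqrt{2nR_k}\\
&\ge\sigma\eta_k\big(R_k/2-4^{-k}\big).
\end{align*}
For exact projections $\rho_k=0$, and summing the first line proves the last assertion of (ii). In general, let
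\[
H_k=\Phi(x_k)+2\sigma\bar\eta4^{-k},\qquad\omega_k=(R_k+4^{-k})^{1/2}.
\]
Then $H_k\ge0$ and
\begin{equation}
\label{eq:lyap}
H_k-H_{k+1}\ge\tfrac12\sigma\eta_{\min}\omega_k^2.
\end{equation}
Summing proves (ii). Moreover, $H_k$ decreases strictly to a limit $H_\infty$, and $\Phi(x_k)\to H_\infty$.

\textbf{Step 3: finite length.}
Apply Lemma~\ref{lem:cycle} to \eqref{eq:step} with $\varphi=x_{k+1}-x_k$ and $s=t_k$. Since $G$ is bounded, $\|t_k\|_\infty\le\Gamma$ for a constant $\Gamma$. For $|t|\le\Gamma$ we have $t^2\le\exp(\Gamma)\,t(\exp(t)-1)$. Hence
\begin{align*}
\|\sqrt{x_k}\odot t_k\|_2^2&\le\exp(\Gamma)\eta_k^2R_k,\\
\|\sqrt{x_k}\odot\rho_k\|_2^2&\le2\eta_k^24^{-k}.
\end{align*}
Consider $\phi(y)=\Phi(y\odot y)-H_\infty$ on the bounded semialgebraic manifold $\{y>0:B(y\odot y)=d\}$. The normal space at $y$ consists of the vectors $y\odot B^\top\pi$. By \eqref{eq:step} and the last two bounds,
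\begin{align*}
\|\operatorname{grad}\phi(\sqrt{x_k})\|_2
&=2\min_\pi\|\sqrt{x_k}\odot(G(x_k)-B^\top\pi)\|_2\\
&\le C_1\omega_k
\end{align*}
for a constant $C_1$. Put $h_k=H_k-H_\infty>0$. For large $k$, \eqref{eq:loj} and $\theta\ge1/2$ give
\[
h_k^\theta\le\max\{\phi(\sqrt{x_k}),0\}^\theta+(2\sigma\bar\eta4^{-k})^\theta\le C_2\omega_k.
\]
By concavity and \eqref{eq:lyap},
\[
h_k^{1-\theta}-h_{k+1}^{1-\theta}\ge(1-\theta)\frac{h_k-h_{k+1}}{h_k^\theta}\ge C_3\omega_k
\]
with $C_3>0$. Thus $\sum_k\omega_k<\infty$, and \eqref{eq:pinsker} proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kkt}]
Let $S_K=\sum_{k<K}\eta_k$ and $\bar G_K=S_K^{-1}\sum_{k<K}\eta_kG(x_k)$. Summing \eqref{eq:step} gives, for every $y\in\mathcal C$,
\[
S_K\langle\bar G_K,y-x_K\rangle=\Big\langle\log\frac{x_0}{x_K}+\sum_{k<K}\rho_k,\;y-x_K\Big\rangle.
\]
The right side is bounded below uniformly in $K$. Indeed, $-\langle\log x_K,y\rangle\ge0$, $\langle\log x_K,x_K\rangle\ge-2n\log r$, and the other terms are bounded. Since $S_K\to\infty$, every cluster point $G_\infty$ of the bounded sequence $\bar G_K$ satisfies
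\begin{equation}
\label{eq:vi}
\langle G_\infty,y-x_\infty\rangle\ge0\qquad\text{for all }y\in\mathcal C.
\end{equation}
Column $j$ contributes to $W$ a nonnegative matrix with total mass $g_j$. This contribution tends to zero for each deleted column. By the formulas in Step~1, the entries of $G(x_k)$ in the remaining columns converge to the gradient of the reduced objective at the reduced limit. So $G_\infty$ equals that gradient on those columns. Restricting \eqref{eq:vi} to the points $y$ that vanish on the deleted columns gives first-order stationarity on the reduced polytope. For linear constraints this is equivalent to the KKT conditions.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Forrow} A.~Forrow, J.-C. H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, and J.~Weed, ``Statistical optimal transport via factored couplings,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{Scetbon} M.~Scetbon, M.~Cuturi, and G.~Peyr\'e, ``Low-rank Sinkhorn factorization,'' in \emph{Proc. ICML}, 2021.
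\bibitem{Hu} E.~Hu, ``Exact rank-space KL projection for shared-marginal low-rank factors: Application to doubly stochastic clustering,'' arXiv:2608.08642, 2026.
\bibitem{JM} P.~Jawanpuria and B.~Mishra, ``A Riemannian approach to low-rank optimal transport,'' arXiv:2606.12120, 2026.
\bibitem{He} K.~He, ``Global Sinkhorn convergence and spectral stability of matrix scaling,'' arXiv:2611.08963, 2026.
\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu, ``Matrix scaling and balancing via box constrained Newton's method and interior point methods,'' in \emph{Proc. FOCS}, 2017.
\bibitem{ALOW} Z.~Allen-Zhu, Y.~Li, R.~Oliveira, and A.~Wigderson, ``Much faster algorithms for matrix scaling,'' in \emph{Proc. FOCS}, 2017.
\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva, ``Maximum flow and minimum-cost flow in almost-linear time,'' in \emph{Proc. FOCS}, 2022.
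\bibitem{LSW} N.~Linial, A.~Samorodnitsky, and A.~Wigderson, ``A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents,'' \emph{Combinatorica}, vol.~20, 2000.
\bibitem{DR} D.~Dadush and A.~Ramachandran, ``Strongly polynomial frame scaling to high precision,'' arXiv:2402.04799, 2024.
\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol.~37, 1990.
\bibitem{GT} A.~V. Goldberg and R.~E. Tarjan, ``Finding minimum-cost circulations by canceling negative cycles,'' \emph{J. ACM}, vol.~36, 1989.
\bibitem{KM} A.~V. Karzanov and S.~T. McCormick, ``Polynomial methods for separable convex optimization in unimodular linear spaces with applications,'' \emph{SIAM J. Comput.}, vol.~26, 1997.
\bibitem{Orlin} J.~B. Orlin, ``A faster strongly polynomial minimum cost flow algorithm,'' \emph{Oper. Res.}, vol.~41, 1993.
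\bibitem{SS} H.~Schneider and M.~H. Schneider, ``Max-balancing weighted directed graphs and matrix scaling,'' \emph{Math. Oper. Res.}, vol.~16, 1991.
\bibitem{YTO} N.~E. Young, R.~E. Tarjan, and J.~B. Orlin, ``Faster parametric shortest path and minimum-balance algorithms,'' \emph{Networks}, vol.~21, 1991.
\bibitem{TN} T.~Tokuyama and J.~Nakano, ``Efficient algorithms for the Hitchcock transportation problem,'' \emph{SIAM J. Comput.}, vol.~24, 1995.
\bibitem{Vegh} L.~A. V\'egh, ``A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{CGB} J.~Cl\'ement-Cottuz, G.~Gasso, and M.~Berar, ``Low-rank tensor representations for efficient multimarginal optimal transport,'' arXiv:2611.30376, 2026.
\bibitem{BBT} H.~H. Bauschke, J.~Bolte, and M.~Teboulle, ``A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications,'' \emph{Math. Oper. Res.}, vol.~42, 2017.
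\bibitem{CLS} H.~Chen, J.~Li, and A.~M.-C. So, ``Spurious stationarity and hardness results for Bregman proximal-type algorithms,'' arXiv:2404.08073, 2024.
\bibitem{CFS} H.~Chen, J.~Fan, and A.~M.-C. So, ``A unified framework for iterate convergence of Bregman proximal methods,'' arXiv:2608.05536, 2026.
\bibitem{Kurdyka} K.~Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, 1998.
\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, 2007.
\end{thebibliography}

\end{document}
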